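\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\clip}{\operatorname{clip}}

\title{On the Resolution of Piecewise Linear Janossy Pooling:\\ A Sharp Threshold at $2^k$ Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many neural networks encode a multiset of $n$ vectors by $k$-ary Janossy pooling, that is, by summing a function over all its $k$-tuples. Reshef and Dym proved that if this function is piecewise linear and $n>k$, then two different multisets receive the same code. Their theorem does not say how different the two are. We bound their distance from below in terms of the number $H$ of hyperplanes along which the function bends, regardless of its weights and output dimension. For $n\ge 2^k$ there is always a collision at distance inverse polynomial in $H$. This threshold is exact: for $n<2^k$ all collisions can be made exponentially small. For every $n>k$ we prove a doubly exponential bound, which is attained when $n=k+1\ge4$. For pairwise pooling of at least eight points the optimal distance is $\Theta(H^{-2})$. Finally, we prove the conjecture of Reshef and Dym that $k$-ary pooling can be injective on compact domains with multiplicities at most $k$, together with a converse.
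\end{abstract}

\section{Introduction}
Models for point clouds and graphs repeatedly summarize an unordered collection of vectors by a single vector. Whatever is lost in this step cannot be recovered by later layers. Deep sets \cite{zaheer} form the summary by adding up a function of single elements, and relation networks \cite{santoro} add up a function of pairs. Both are instances of $k$-ary Janossy pooling \cite{murphy},
\begin{equation}\label{eq:janossy}
F(\{x_1,\dots,x_n\})=\sum_{i_1,\dots,i_k\text{ distinct}} f(x_{i_1},\dots,x_{i_k}).
\end{equation}

When $f$ is a ReLU network it is continuous and piecewise linear (CPwL). Amir et al.\ \cite{amir} showed that $F$ is then not injective for $k=1$, and the main theorem of Reshef and Dym \cite{reshef} extends this to all $k<n$. In contrast, embeddings built on sorting can be injective and bi-Lipschitz \cite{balan}.

Non-injectivity alone says little about how much is lost. If multisets with the same code were always within distance $2^{-H}$, for a network of size $H$, the loss would be harmless. The distance produced in \cite{reshef} depends on the geometry of the linear regions, and is not bounded there in terms of their number. The quantitative results we know of concern other questions. Davidson and Dym \cite{davidson} find the H\"older exponent in expectation of random ReLU sums with $k=1$. Syed, Nambiar and Siegel \cite{syed} bound the output dimension needed for universality when $f$ is an arbitrary continuous function. This leads us to ask:

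\medskip
\noindent\textbf{Main Question:} For a piecewise linear $f$ of given complexity, how far apart can we always find two multisets with the same $k$-ary pooling?

\paragraph{Main Results}
Let $\rho_{n,k}(H)$ be the largest Wasserstein distance between colliding multisets in $[0,1]^d$, for the best CPwL function $f$ that bends along at most $H$ hyperplanes. Put
\[
\nu(k)=3^{k/2}\ \text{ for even }k,\qquad \nu(k)=2\cdot3^{(k-1)/2}\ \text{ for odd }k .
\]
For fixed $n,k,d$ and $H\to\infty$, Theorems \ref{thm:lower} and \ref{thm:upper} give the following rates.
\begin{center}
\begin{tabular}{ll}
\toprule
Range & $\rho_{n,k}(H)$\\
\midrule
$n=k+1\ge4$ & $\exp(-\exp(\Theta(H)))$\\
$\nu(k)\le n<2^k$ & $\exp(-\Theta(H))$\\
$n\ge2^k$ & $H^{-\Theta(1)}$\\
\midrule
$k=1$, $n\ge2$ & $\Theta(H^{-1})$\\
$k=2$, $n\ge8$ & $\Theta(H^{-2})$\\
\bottomrule
\end{tabular}
\end{center}
For $k+2\le n<\nu(k)$ we show that the rate lies between those of the first two rows. Thus \emph{the decay is polynomial if and only if $n\ge 2^k$}. Exact injectivity requires arity $n$, but injectivity up to an exponentially small error requires only arity $\lfloor\log_2n\rfloor+1$. The rate for $k=1$ is elementary and is listed for comparison.

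Reshef and Dym also proved that deep sets can be injective on compact domains without repeated points, and conjectured that arity $k$ handles multiplicities up to $k$. Theorem \ref{thm:mult} proves this and shows that $k$ is the largest multiplicity that can be allowed.

Several ingredients have precedents. Points at widely separated scales are the key idea of \cite{reshef}. Our doubly exponential bound makes that idea quantitative by a dominant-term argument of the kind used in semi-algebraic and semi-linear Ramsey theory \cite{bukh,jin}. The signs in our $2^k$-point collision are the classical Prouhet--Thue--Morse signs, and spreading two points about their midpoint is the basic example of \cite{amir,davidson}.

\paragraph{Paper Structure}
Section \ref{sec:problem} fixes the definitions. Section \ref{sec:lower} gives the lower bounds and Section \ref{sec:upper} the constructions that match them. Section \ref{sec:mult} treats bounded multiplicities, and Section \ref{sec:future} lists what remains open. Two propositions are proved in the Appendix.

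\section{Problem Statement}\label{sec:problem}
Let $\M_n(K)$ be the space of multisets of $n$ elements of $K\subseteq\RR^d$, with the metric
\[
d_W(A,B)=\min_{\pi\in S_n}\sum_{i=1}^n\|a_i-b_{\pi(i)}\|_\infty .
\]
Sums over a multiset respect multiplicities. Adding the same elements to $A$ and $B$ does not change $d_W(A,B)$, by Kantorovich--Rubinstein duality. The letters $c,C$ and the implied constants are positive and depend only on $n,k,d$.

\begin{definition}
A function $f:(\RR^d)^k\to\RR^m$ has \emph{at most $H$ cuts} if there are real affine functions $\ell_1,\dots,\ell_H$, the cuts, such that $f$ is affine on every level set of $(\operatorname{sign}\ell_1,\dots,\operatorname{sign}\ell_H)$. These level sets are called \emph{cells}.
\end{definition}

Proportional cuts need only be counted once. A ReLU network with one hidden layer of $H$ neurons has at most $H$ cuts. A CPwL function with $N$ convex linear regions has at most $\binom N2$ cuts. Indeed, choose a separating hyperplane for every two regions. Then each open cell lies in one region, and each cell lies in the closure of an open cell. Conversely, $H$ cuts create $O(H^{kd})$ regions. So the distinction between polynomial, exponential and doubly exponential decay persists if one counts regions, with $H$ replaced by a power of $N$.

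\begin{definition}
The \emph{resolution} of $F$ is
\[
\rho(F)=\sup\{d_W(A,B): A,B\in\M_n([0,1]^d),\ F(A)=F(B)\}.
\]
We write $\rho_{n,k}(H)$ for the infimum of $\rho(F)$ over the $k$-ary poolings of all CPwL functions with at most $H$ cuts and any output dimension.
\end{definition}

We will use two simple facts. The second is the pigeonhole argument behind the sorting embedding of \cite{balan}.

\begin{lemma}\label{lem:arity}
Let $j\le k\le n$ and let $g$ be a function of $j$ points with at most $H$ cuts. The $j$-ary pooling of $g$, and also the sum of $g$ over all $j$-tuples with repeated indices allowed, are $k$-ary poolings of functions with $O(H)$ cuts. These functions are CPwL if $g$ is.
\end{lemma}
\begin{proof}
For the first claim pool $\frac{(n-k)!}{(n-j)!}g(z_1,\dots,z_j)$. For the second, split the sum according to which indices coincide. Each part is a pooling of the restriction of $g$ to a diagonal.
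\end{proof}

\begin{lemma}\label{lem:slice}
There are $O(1)$ linear maps $\theta_l:[0,1]^d\to[0,1]$ such that $d_W(A,B)\le C\max_l d_W(\theta_lA,\theta_lB)$ on $\M_n([0,1]^d)$.
\end{lemma}
\begin{proof}
For $1\le l\le(d-1)n!+1$ let $\theta_l$ be $(1,l,\dots,l^{d-1})$, scaled to have sum $1$. Given $A,B$, one permutation $\pi$ is optimal for $d$ of the projected problems. These $d$ functionals form a basis, so they control each $\|a_i-b_{\pi(i)}\|_\infty$.
\end{proof}

\section{Quantitative non-injectivity for general domains}\label{sec:lower}
Our main theorem is the following. It does not require $f$ to be continuous, and part (a) alone contains the main theorem of \cite{reshef}.

\begin{theorem}\label{thm:lower}
Let $n>k$, let $f:(\RR^d)^k\to\RR^m$ have at most $H\ge1$ cuts, and let $F$ be its $k$-ary Janossy pooling. Let $I\subset\RR^d$ be a segment of $\ell_\infty$ length $|I|$. There are $A,B\in\M_n(I)$ with $F(A)=F(B)$ and $d_W(A,B)\ge\tau|I|$, where
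\begin{enumerate}
\item[(a)] $\tau\ge\exp(-\exp(CH))$ in all cases;
\item[(b)] $\tau\ge\exp(-CH)$ if $n\ge\nu(k)$;
\item[(c)] $\tau\ge cH^{-(2^k-1)}$ if $n\ge2^k$;
\item[(d)] $\tau\ge cH^{-2}$ if $k=2$ and $n\ge8$.
\end{enumerate}
\end{theorem}

To see why the number of points matters, take $k=2$ and $d=1$. Among three distinct points, the largest distance is at least twice the smallest. Cuts at $|z_1-z_2|=2^{-j}$ therefore keep the three pairs from sharing a cell, down to exponentially small scales. Four points, however, can form two close couples of nearly equal width, so that both couples lie in one cell. Widening one and narrowing the other then goes unnoticed. The following notion captures this cancellation.

Let $d=1$ and let $\Omega$ be a finite index set. For $x\in\RR^\Omega$ and a tuple $\sigma=(s^1,\dots,s^k)$ of distinct indices, write $x_\sigma=(x_{s^1},\dots,x_{s^k})$. Call $x,y\in[0,1]^\Omega$ \emph{balanced} if these tuples can be partitioned into classes such that, for every class $\mathcal C$,
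\begin{enumerate}
\item[(B1)] the points $x_\sigma,y_\sigma$ with $\sigma\in\mathcal C$ all lie in one cell of $f$;
\item[(B2)] $\sum_{\sigma\in\mathcal C}x_\sigma=\sum_{\sigma\in\mathcal C}y_\sigma$.
\end{enumerate}
Since $f$ is affine on cells, balanced vectors have the same pooling.

\begin{proposition}\label{prop:balanced}
Let $f:\RR^k\to\RR^m$ have at most $H\ge1$ cuts. There are balanced $x,y\in[0,1]^\Omega$ with $\min x-\min y\ge\tau$ in each of the following cases:
\begin{enumerate}
\item[(a)] $|\Omega|=k+1$ and $\tau\ge\exp(-\exp(CH))$;
\item[(b)] $|\Omega|=\nu(k)$ and $\tau\ge\exp(-CH)$;
\item[(c)] $|\Omega|=2^k$ and $\tau\ge cH^{-(2^k-1)}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:balanced}. We deduce the theorem from it.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $k<n'\le n$. Freeze $n-n'$ of the points anywhere, and let the others move on $I$, parametrized affinely by $[0,1]$. Split \eqref{eq:janossy} according to which arguments are frozen points, and which frozen points they are. By Lemma \ref{lem:arity}, the result is a $k$-ary pooling of $n'$ real numbers, for a function with $O(H)$ cuts. Distances are scaled by $|I|$. So we may assume that $d=1$, $I=[0,1]$, and $n$ is the smallest value allowed in each part. Parts (a)--(c) are then Proposition \ref{prop:balanced}.

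For (d), let $\eta=c/H$ and $\tau=\eta^2$. Draw $h_0\in[\frac14,\frac12]$ and $h_1\in[\eta,2\eta]$ uniformly and independently, and define sites $z_s=h_0+sh_1$ for $s=0,1,2,3$. Put
\[
A=\{z_0\pm\tau,\ z_1,z_1,\ z_2,z_2,\ z_3\pm\tau\},\qquad
B=\{z_0,z_0,\ z_1\pm\tau,\ z_2\pm\tau,\ z_3,z_3\}.
\]
For small $c$ these lie in $[0,1]$ and $\min B-\min A=\tau$. We require that
\begin{enumerate}
\item[(i)] for each $e\in\{0,\tau,-\tau\}$, the four points $(z_s+e,z_s-e)$ lie in one cell;
\item[(ii)] for each $s\ne s'$, the square $(z_s,z_{s'})+[-\tau,\tau]^2$ lies in one cell.
\end{enumerate}
Consider a nonconstant cut $\ell(z,z')=\alpha_0+\alpha_1z+\alpha_2z'$. The function $t\mapsto\ell(t+e,t-e)$ is constant or has a single zero, which lies in $[h_0,h_0+6\eta]$ with probability $O(\eta)$. Next,
\[
\ell(z_s,z_{s'})=\alpha_0+(\alpha_1+\alpha_2)h_0+(s\alpha_1+s'\alpha_2)h_1 .
\]
As $s\neq s'$, the coefficient of $h_0$ or of $h_1$ is at least a fixed multiple of $|\alpha_1|+|\alpha_2|$ in absolute value. Hence $|\ell(z_s,z_{s'})|\le(|\alpha_1|+|\alpha_2|)\tau$ has probability $O(\tau/\eta)=O(\eta)$. For small $c$, a union bound gives $h_0,h_1$ satisfying (i) and (ii).

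By (ii), the pairs from sites $s\ne s'$ contribute $4f(z_s,z_{s'})$ to both $F(A)$ and $F(B)$. So $F(A)-F(B)=g_0-g_1-g_2+g_3$, where
\[
g_s=f(z_s+\tau,z_s-\tau)+f(z_s-\tau,z_s+\tau)-2f(z_s,z_s).
\]
By (i), $g_s$ is affine in $s$, and the difference vanishes.
\end{proof}

For $I=[0,1]$, freezing the extra points at $1$ gives multisets whose minima differ by at least $\tau$. So no readout applied to $F$ approximates even the minimum with uniform error below $\tau/2$.

\section{Approximate injectivity and sharpness of the bounds}\label{sec:upper}
We next show that the threshold $2^k$ and the rates in parts (a), (b) and (d) of Theorem \ref{thm:lower} cannot be improved.

\begin{theorem}\label{thm:upper}
Let $n>k$. For all sufficiently large $H$,
\begin{enumerate}
\item[(a)] $\rho_{n,k}(H)\le\exp(-cH)$ if $n<2^k$;
\item[(b)] $\rho_{n,k}(H)\le CH^{-\min(k,2)}$ for every $n$;
\item[(c)] $\rho_{n,k}(H)\le\exp(-\exp(cH))$ if $n=k+1\ge4$.
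\end{enumerate}
\end{theorem}

It suffices to treat $d=1$. For $d>1$ we apply the construction to each projection in Lemma \ref{lem:slice} and concatenate, which changes the number of cuts and the resolution by constant factors.

Write $\clip(z)=\min(1,\max(0,z))$. We imitate products by minima: the minimum of numbers in $[0,1]$ equals their product if all but one of them lie in $\{0,1\}$. A minimum of affine and clipped affine functions is affine wherever the order of the underlying affine functions and the constants $0,1$ is fixed. Their pairwise differences thus serve as cuts.

We also use a \emph{gap in the scales}. Given $N$ numbers, $\epsilon>0$ and $\Gamma\ge2$, there is $\delta\in[\epsilon,\Gamma^N\epsilon]$ such that none of the numbers lies in $(\delta,\Gamma\delta]$. If the numbers include all distances within a multiset, then being at distance at most $\delta$ is an equivalence relation on it. We call its classes \emph{clusters}.

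The pairwise differences of a multiset do not determine it, even up to isometry \cite{rosenblatt}. The generating function used to study that problem shows that one additional weight removes the ambiguity.

\begin{lemma}\label{lem:pairs}
Let $A,B\in\M_n(\RR)$. Suppose that for all $t\in\RR$ and $e\in\{0,1\}$,
\[
\sum_{a,a'\in A:\ a'-a=t}a^e=\sum_{b,b'\in B:\ b'-b=t}b^e ,
\]
where $0^0=1$. Then $A=B$.
\end{lemma}
\begin{proof}
Let $L_A(z)=\sum_{a\in A}\exp(-za)>0$. Multiplying by $\exp(zt)$ and summing over $t$ gives
\[
L_A(z)L_A(-z)=L_B(z)L_B(-z),\qquad L_A'(z)L_A(-z)=L_B'(z)L_B(-z).
\]
Hence $L_A'/L_A=L_B'/L_B$. Both functions equal $n$ at $0$, so $L_A=L_B$. Distinct exponentials are linearly independent, so $A=B$.
\end{proof}

\subsection{Fewer than $2^k$ points}
For $a\in A$ let $N_A(a,t)=\#\{a'\in A:a'-a>t\}$. Given a set of thresholds $T\subseteq\RR$, the \emph{profile} of $a$ is $N_A(a)=(N_A(a,t))_{t\in T}$. Write $A\equiv_{k,T}B$ if
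\begin{equation}\label{eq:moments}
\sum_{a\in A}a^eP(N_A(a))=\sum_{b\in B}b^eP(N_B(b))
\end{equation}
for $e\in\{0,1\}$ and every polynomial $P$ of degree less than $k$ in finitely many of the coordinates. Call $T$ \emph{$\eta$-dense} if for every $t\ne0$ it meets the closed interval between $t$ and $(1+\eta)t$.

\begin{proposition}\label{prop:rigid}
For every $n$ there is $\eta_n\in(0,1]$ with the following property. If $n<2^k$, the set $T$ is $\eta_n$-dense, and $A,B\in\M_n(\RR)$ satisfy $A\equiv_{k,T}B$, then $A=B$.
\end{proposition}

The proof, in Appendix \ref{app:rigid}, spends one degree of $P$ each time the number of points is halved.

\begin{proof}[Proof of Theorem \ref{thm:upper}(a)]
Choose $\eta>0$ such that $\lambda=1+\eta$ satisfies $\lambda^{4n^2+2}\le1+\eta_n$. For large $J$ let $G=\{\pm\lambda^{-j}:0\le j\le J\}$, and for $t\in G$ let $\psi_t(z)=\clip((z/t-1)/\eta)$. The coordinates of $F$ are
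\[
\sum_{a,a_1,\dots,a_j\in A}\min\bigl(a^e,\ \psi_{t_1}(a_1-a),\dots,\psi_{t_j}(a_j-a)\bigr),
\qquad e\in\{0,1\},\quad 0\le j<k,\quad t_i\in G.
\]
Comparing the argument of one clip with $0$, $1$ or $a$ takes $O(J)$ cuts in total. Comparing two such arguments takes the cut $(a_i-a)-(t/t')(a_{i'}-a)$, and $t/t'$ has only $O(J)$ values. By Lemma \ref{lem:arity}, $F$ is the $k$-ary pooling of a CPwL function with $O(J)$ cuts.

Suppose that $F(A)=F(B)$. Call $t\in G$ \emph{clean} if $z/t\notin[1,\lambda]$ for every difference $z$ of two elements of $A$ or of two elements of $B$. At most $4n^2$ thresholds are not clean. For clean $t$, $\psi_t$ takes only the values $0,1$ on these differences. Moreover $\sum_{a'\in A}\psi_t(a'-a)$ equals $N_A(a,t)$ if $t>0$ and $n-N_A(a,t)$ if $t<0$. For clean thresholds the sums over $a_1,\dots,a_j$ therefore factor, and \eqref{eq:moments} holds.

It remains to supply the small thresholds. Put $\Gamma=2/\eta\ge2$. Choose $\delta\ge\lambda^{-J}$ with $\delta=O(\lambda^{-J})$ such that no distance within $A$ or within $B$ lies in $(\delta,\Gamma\delta]$. Replace every element by the mean of its cluster, obtaining $A'$ and $B'$. Let $T_0$ consist of the clean $t$ with $|t|>\delta$.

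The differences from one cluster of $A$ to another have the same sign, and their ratios are below $1+2/\Gamma=\lambda$. So they all lie on the same side of any $t\in T_0$, as does their average. Differences inside a cluster lie on the same side of $t$ as $0$. Thus $T_0$-profiles are constant on clusters and unchanged by the replacement. The same holds for $B$, and hence $A'\equiv_{k,T_0}B'$.

For large $J$, the set $T_0$ meets both $(0,\Gamma\delta]$ and $[-\Gamma\delta,0)$. Nonzero distances within $A'$ or $B'$ exceed $\Gamma\delta$, so their counting functions do not depend on $t$ within either interval. For $|t|>1$ the counting functions are constant. Therefore $A'\equiv_{k,T}B'$ for
\[
T=T_0\cup\{0<|t|\le\Gamma\delta\}\cup\{|t|>1\}.
\]
This set is $\eta_n$-dense, since any $4n^2+1$ points of $G$ include a clean one. Proposition \ref{prop:rigid} gives $A'=B'$, and so $d_W(A,B)\le2n\delta=O(\lambda^{-J})$.
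\end{proof}

\subsection{Deep sets and pairwise pooling}
\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
Let $M$ be a large integer. For $k=1$, pool $(a-i/M)_+$ for $0\le i\le M$. If $F(A)=F(B)$, then $u(t)=\sum_{a\in A}(a-t)_+-\sum_{b\in B}(b-t)_+$ vanishes at all grid points. It then vanishes on each grid interval whose interior avoids $A\cup B$. Hence $d_W(A,B)=\int_0^1|u'|\le2n^2/M$.

By Lemma \ref{lem:arity} it remains to treat $k=2$. We use the coordinates
\[
\sum_{a,a'\in A}\min\bigl(a^e,\ \clip(Ma-i),\ \clip(M^2(a'-a)-j)\bigr)
\]
for $e\in\{0,1\}$ and integers $-1\le i\le M$, $|j|\le3\cdot10^{2n^2}M$. The cut comparing the two clips depends only on $i-j$, so there are $O(M)$ cuts.

Suppose that $F(A)=F(B)$. Choose $\delta\in[1/M,10^{2n^2}/M]$ such that no distance within $A\cup B$ lies in $(\delta,10\delta]$, and fix a cluster $Z$ of $A\cup B$. Consecutive clusters are separated by a whole interval $[i/M,(i+1)/M]$. So there are two values of $i$ for which the first clip is $0$ or $1$ on all of $A\cup B$, and whose clips differ exactly on $Z$.

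Call $j$ clean if no difference within $A$ or within $B$ lies in $[j/M^2,(j+1)/M^2]$. All but at most $4n^2$ integers are clean, and for them the second clip is the indicator of $a'-a>j/M^2$. The clean points $j/M^2$ in $[-3\delta,3\delta]$ delimit bins of length $O(M^{-2})$, which cover $[-\delta,\delta]$ for large $M$. Note that $a\in Z$ and $|a'-a|\le3\delta$ imply $a'\in Z$. Subtracting coordinates of $F$ now shows the following. In each bin, the pairs from $A\cap Z$ and the pairs from $B\cap Z$ are equal in number and have the same sum of first elements. In particular $|A\cap Z|=|B\cap Z|$.

Regard the elements of $A\cap Z$ and $B\cap Z$ as unknowns, keeping the assignment of pairs to bins fixed. Consider the homogeneous linear system stating that, in each bin, all differences from both multisets are equal and the two sums of first elements agree. Our elements satisfy it up to an error $O(M^{-2})$. Only finitely many systems can occur for given $n$, and a linear map is bounded below on the orthogonal complement of its kernel. So an exact solution lies within distance $O(M^{-2})$. By Lemma \ref{lem:pairs}, its two multisets coincide. Summing over $Z$ gives $d_W(A,B)=O(M^{-2})$.
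\end{proof}

\subsection{Janossy pooling when $n=k+1$}
Here we compare the gaps in a tuple with each other. Define the increasing function $\Lambda(t)=\operatorname{sign}(\log t)\log(1+|\log t|)$, with $\Lambda(0)=-\infty$ and $\Lambda(\infty)=\infty$.

\begin{lemma}\label{lem:ratios}
Let $u,w>0$ and $v\ge0$. Let $\mu_-$ and $\mu_+$ be the least and the greatest of
\[
\frac vw,\quad\frac{u+v}w,\quad\frac u{v+w},\quad\frac uv .
\]
Then $\Lambda(\mu_+)-\Lambda(\mu_-)>1/3$.
\end{lemma}
\begin{proof}
The case $v=0$ is clear. Otherwise, $\frac{u+v}w=\frac vw(1+\frac uv)$ and $\frac{v+w}u=\frac vu(1+\frac wv)$ give
\[
\mu_+\ge\mu_-(1+\mu_-),\qquad \mu_-^{-1}\ge\mu_+^{-1}(1+\mu_+^{-1}).
\]
If $\mu_-\ge1$, then $\mu_+\ge2\mu_-^{3/2}$, so $1+\log\mu_+\ge\frac32(1+\log\mu_-)$ and the difference is at least $\log\frac32$. The case $\mu_+\le1$ is symmetric. If $\mu_-<1<\mu_+$, then $\mu_+/\mu_-\ge\max(1+\mu_-,1/\mu_-)\ge\frac32$, and the difference is at least $\log(1+\log\frac32)>1/3$.
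\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(c)]
Fix $\epsilon\in(0,1)$. For integers $|j|\le J=\lceil40(\Lambda(1/\epsilon)+1)\rceil$ define $\lambda_j$ by $\Lambda(\lambda_j)=j/40$. Choose $\Gamma$ so large that, whenever $p,q\ge0$ and $p+q\ge\epsilon$, at most one $j$ satisfies $|p-\lambda_jq|<1/\Gamma$. This is possible because the finitely many $\lambda_j$ are distinct.

Sort a $k$-tuple as $z_0\le\dots\le z_{k-1}$, and put
\[
p=z_1-z_0,\qquad q=z_2-z_1,\qquad g_j=\clip(\Gamma(p-\lambda_jq)).
\]
Let $f$ consist of $z_0,\dots,z_{k-1}$, and of $g$ and $\min(g,z_0)$ for all $g$ of the form $g_j$ or $1-g_j$. It has $O(J)$ cuts. As $f$ is symmetric, we may sum over $k$-subsets of the indices.

Suppose that $x_0\le\dots\le x_k$ and $y_0\le\dots\le y_k$ collide. The sum of $z_r$ over all subsets is $(k-r)x_r+(r+1)x_{r+1}$. It follows that
\[
y_s=x_s-\tau(-1)^s\tbinom ks
\]
for some $\tau$, which we may take nonnegative by exchanging $x$ and $y$. Assume that $\tau\ge\epsilon$. Then the first three gaps $u,v,w$ of $y$ satisfy $u,w\ge\epsilon$. On the subsets of $y$, the pair $(p,q)$ takes exactly the values $(v,w)$, $(u+v,w)$, $(u,v+w)$ and $(u,v)$. Each has $p+q\ge\epsilon$, and $(u+v)/w\in[\epsilon,1/\epsilon]$.

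By Lemma \ref{lem:ratios}, the interval $(\Lambda(\mu_-),\Lambda(\mu_+))$ contains an open interval of length $1/6$ with endpoint $\Lambda((u+v)/w)$. So at least five of the $\lambda_j$ lie in $(\mu_-,\mu_+)$. One of them satisfies $|p-\lambda_jq|\ge1/\Gamma$ for all four pairs. On the subsets of $y$, this $g_j$ takes both values $0$ and $1$ and no others.

Let $g\in\{g_j,1-g_j\}$ vanish on the subset omitting index $0$. Let $N>0$ be the sum of $g$, which is the same for $x$ and $y$. For $y$, the sum of $\min(g,z_0)$ is $Ny_0$. For $x$ it is at least $Nx_0$, since $\min(g,z_0)\ge gz_0\ge gx_0$. This contradicts $y_0<x_0$. Hence $\tau<\epsilon$, so $\rho(F)\le2^k\epsilon$ with $O(\log\log(1/\epsilon))$ cuts as $\epsilon\to0$.
\end{proof}

\section{Injectivity under bounded multiplicities}\label{sec:mult}
Our last result determines where exact injectivity fails. The implication (i)$\Rightarrow$(ii) proves the conjecture of \cite{reshef}. The construction extends their cube-by-cube construction for $k=1$ by sorting inside each cube.

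\begin{theorem}\label{thm:mult}
Let $k\le n$ and let $D\subset\M_n(\RR^d)$ be compact. The following are equivalent.
\begin{enumerate}
\item[(i)] No multiset in $D$ has an element of multiplicity greater than $k$.
\item[(ii)] The $k$-ary pooling of some CPwL function is bi-Lipschitz on a neighborhood of $D$.
\item[(iii)] The $k$-ary pooling of some CPwL function is injective on a neighborhood of $D$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (ii) implies (iii). If (i) fails, let $k+1$ equal elements of some $A\in D$ move on a short segment through their position, and freeze the rest. The proof of Theorem \ref{thm:lower}(a) gives collisions arbitrarily close to $A$, so (iii) fails.

Assume (i). The least diameter of $k+1$ elements of a multiset is a continuous function, positive on $D$. It is therefore at least some $R>0$ on a compact neighborhood $D'$ of $D$. If $k=n$, any $R$ and $D'$ will do. After translating and rescaling, $D'\subset\M_n([0,1]^d)$.

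Put $N=2nd+1$ and $w=R/(2N)$. For $0\le i<N$, divide $\RR^d$ into cubes by cutting every axis at $iw+\frac R2\mathbb Z$. For each cube $Q$ of these $N$ grids that meets $[0,1]^d$, define the CPwL function
\[
g_Q(z)=\clip\bigl(\tfrac2w\operatorname{dist}_\infty(z,\RR^d\setminus Q)\bigr).
\]
For $1\le j\le k$, let $S_j(z_1,\dots,z_j)$ list the sorted values $\theta_lz_1,\dots,\theta_lz_j$ for each projection given by Lemma \ref{lem:slice} for $j$ points. Let $F$ consist of the $1$-ary poolings of all $g_Q$ and the $j$-ary poolings of all coordinatewise minima
\[
\min\bigl(S_j(z_1,\dots,z_j),\,g_Q(z_1),\dots,g_Q(z_j)\bigr).
\]
By Lemma \ref{lem:arity}, $F$ is a $k$-ary pooling of a CPwL function. In particular it is Lipschitz.

Let $A,B\in D'$ and $\Delta=\|F(A)-F(B)\|_\infty$. If $\Delta\ge1$, then $d_W(A,B)\le n\Delta$. Suppose that $\Delta<1$. Each of the $2nd$ coordinates occurring in $A$ and $B$ is at distance less than $w/2$ from the cutting points of at most one grid. So for some grid, every $g_Q$ agrees with the indicator of $Q$ on $A\cup B$.

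For a cube $Q$ of this grid, the integers $|A\cap Q|$ and $|B\cap Q|$ differ by at most $\Delta$. They thus have a common value $j$, and $j\le k$ because $Q$ has diameter $R/2$. If $j\ge1$, the $j$-ary coordinates belonging to $Q$ equal $j!\,S_j(A\cap Q)$ and $j!\,S_j(B\cap Q)$. Sorting gives an optimal matching on the line, so Lemma \ref{lem:slice} yields $d_W(A\cap Q,B\cap Q)\le C\Delta$. Summing over the at most $n$ occupied cubes proves (ii).
\end{proof}

\section{Conclusion, limitations and future work}\label{sec:future}
We have measured the failure of injectivity of piecewise linear Janossy pooling. Separating all multisets at distance more than $\epsilon$ takes a number of cuts that is polynomial in $1/\epsilon$ when $n\ge2^k$, and at most logarithmic when $n<2^k$. Exact injectivity is obstructed precisely near multisets in which $k+1$ elements coincide.

Two questions about the rates remain open. For $k+2\le n<\nu(k)$, first at $(k,n)=(3,5)$, we do not know whether the decay is singly or doubly exponential, or in between. In the polynomial range, we have found the exponent only for $k=1$, and for $k=2$ with $n\ge8$.

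Our constants depend on $n$, and $\eta_n$ comes from a compactness argument. The constructions use large slopes and many output coordinates, and we make no claim about their numerical conditioning. The lower bounds hold whatever the slopes and output dimension, but they concern a single piecewise linear pooling layer, and so do not cover softmax attention.

\appendix
\section{Technical Appendix}

\subsection{Proof of Proposition \ref{prop:balanced}}\label{app:balanced}
In each case we take $y=x-\tau\chi$, where $\chi:\Omega\to\RR$ equals $1$ at an index where $x$ is smallest. Then $\min x-\min y\ge\tau$, and (B2) says that $\sum_{\sigma\in\mathcal C}\chi(s^j)=0$ for each position $j$. We write a cut as $\ell(z)=\alpha_0+\sum_{j=1}^k\alpha_jz_j$, and we ignore constant cuts.

\paragraph{Part (a).}
Let $\Omega=\{0,\dots,k\}$ and $\chi(s)=(-1)^s\binom ks$. Two tuples are in the same class if their entries are in the same relative order. If $r$ entries are smaller than the $j$-th, then the class contains $\binom sr\binom{k-s}{k-1-r}$ tuples with $s^j=s$. This is a polynomial of degree $k-1$ in $s$, so its sum against $\chi$ vanishes. This proves (B2).

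Let $L_0=2\log(4k)$. The intervals $(L/2,(k+2)L)$ for $L=L_0(2k+4)^t$, $t=0,\dots,(k+1)^2H$, are disjoint. Choose $L$ whose interval contains no number $\bigl|\log|\alpha_i/\alpha_j|\bigr|$, where $\alpha_i,\alpha_j$ are nonzero coefficients of the same cut. Put
\[
x_s=\exp(-(k+1-s)L),\qquad \tau=2^{-k-1}x_0\ge\exp(-\exp(CH)).
\]
Then $y_s\in[\frac12x_s,\frac32x_s]\subset[0,1]$.

With the convention $s^0=k+1$, the absolute values of two nonzero terms of $\ell(x_\sigma)$ have logarithmic ratio
\[
\log|\alpha_i/\alpha_j|+(s^i-s^j)L,\qquad\text{where }1\le|s^i-s^j|\le k+1.
\]
By the choice of $L$, this has absolute value at least $L/2$, and its sign is constant on the class. So the same term is largest throughout the class, and it is at least $4k$ times each of the others. Since $\frac12>k\cdot\frac32\cdot\frac1{4k}$, it determines the signs of both $\ell(x_\sigma)$ and $\ell(y_\sigma)$. This proves (B1).

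\paragraph{The classes for parts (b) and (c).}
Choose $q_1,\dots,q_r\in\{2,3\}$ with $\sum_i(q_i-1)=k$. For (c) all $q_i$ equal $2$. For (b) we take $\lfloor k/2\rfloor$ threes, and one two if $k$ is odd. Put
\[
\Omega=\prod_{i=1}^r\{0,\dots,q_i-1\},\qquad \chi(s)=\prod_{i=1}^r(-1)^{s_i}\binom{q_i-1}{s_i}.
\]
Then $|\Omega|$ is $2^k$ or $\nu(k)$, respectively, and $|\Omega|>k$.

For a tuple $\sigma$, let $\pi_i$ be the number of distinct prefixes of length $i$ among $s^1,\dots,s^k$. Since $\pi_r-\pi_0=k-1<\sum_i(q_i-1)$, there is a first $i$ with $\pi_i-\pi_{i-1}\le q_i-2$. Group the entries of $\sigma$ by their prefixes of length $i-1$. The $i$-th digit is constant on every group, except that when $q_i=3$ it may take two values on a single group. We call that group \emph{split}.

The class of $\sigma$ consists of all tuples obtained by changing only the $i$-th digits, preserving equalities and strict inequalities between them within each group. Such changes preserve every $\pi_l$, and hence $i$ and the groups. So the classes form a partition.

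Within a class only the $i$-th factor of $\chi(s^j)$ varies, and different groups vary independently. On an unsplit group the digit runs through all its values, and the factors sum to zero. On the split group the two digits run through $(0,1)$, $(0,2)$ and $(1,2)$. The factors sum to $1+1-2=0$ for the lower digit, and to $-2+1+1=0$ for the upper digit. This proves (B2).

\paragraph{The configuration.}
The monomials $s^u=\prod_ls_l^{u_l}$, $u\in\Omega$, form a basis of the functions on $\Omega$. Order them by
\[
\operatorname{rank}(u)=\sum_lu_l\,q_1\cdots q_{l-1}\in\{0,\dots,|\Omega|-1\}.
\]
We will choose a small $\eta>0$ and positive scales $w_u$, with $w_0\le\frac12$ and each scale at most $\eta$ times the preceding one. We will also choose $h_u\in[w_u/2,w_u]$. Let $\tau$ be the last scale, and put
\[
x_s=\sum_{u\in\Omega}h_us^u .
\]
The smallest entry is $x_0=h_0$, and $\chi(0)=1$. All entries of $x$ and $y$ equal $h_0(1+O(\eta))$, so they lie in $[0,1]$ for small $\eta$.

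Fix a cut $\ell$ and a tuple $\sigma$, with $i$ as above. For $\phi:\Omega\to\RR$ write $\langle\phi\rangle=\sum_{j=1}^k\alpha_j\phi(s^j)$, and put
\[
a_u=\langle s^u\rangle,\qquad S=\max_u|a_u|w_u .
\]
Thus $\ell(x_\sigma)=\alpha_0+\sum_ua_uh_u$. If $\phi$ is a combination, with coefficients $O(1)$, of monomials of rank less than $\operatorname{rank}(u)$, then
\begin{equation}\label{eq:lowerrank}
|\langle\phi\rangle|\,w_u=O(\eta S).
\end{equation}

We claim that for every $\sigma'$ in the class of $\sigma$ there is $\kappa\in\{\frac12,1,2\}$, equal to $1$ if no group is split, such that
\begin{equation}\label{eq:key}
\Bigl|\ell(z_{\sigma'})-\alpha_0-\sum_u\kappa^{u_i}a_uh_u\Bigr|\le C_1\eta S\qquad\text{for }z\in\{x,y\}.
\end{equation}
Here $C_1$ depends only on $k$.

If there is a split group, let $\kappa$ be the factor by which the difference of its two digits changes. Then $\sigma'$ arises from $\sigma$ by the substitution $s_i\mapsto\kappa s_i+\psi(s_1,\dots,s_{i-1})$, for some function $\psi$ with $|\psi|\le4$. The coefficient of $h_u$ in $\ell(x_{\sigma'})$ is therefore $\kappa^{u_i}a_u+\langle\phi_u\rangle$, where
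\[
\phi_u(s)=\bigl[(\kappa s_i+\psi(s_1,\dots,s_{i-1}))^{u_i}-(\kappa s_i)^{u_i}\bigr]\prod_{l\ne i}s_l^{u_l}.
\]
Expand $\phi_u$ in the monomial basis. Every monomial that occurs has $i$-th exponent less than $u_i$, and its later exponents agree with those of $u$. So it has smaller rank than $u$, and \eqref{eq:lowerrank} gives \eqref{eq:key} for $z=x$.

For $z=y$ it suffices to show that $\tau|\alpha_j|=O(\eta S)$ for $1\le j\le k$. Choose $s^*\in\Omega$ not occurring in $\sigma$. The indicator of any point of $\Omega$ is a product of Lagrange polynomials, so its coefficient on the last monomial is nonzero. Subtract from the indicator of $s^j$ the multiple of the indicator of $s^*$ that cancels this coefficient. The resulting $\phi$ has $\langle\phi\rangle=\alpha_j$, and \eqref{eq:lowerrank} applies with the last $u$. This proves \eqref{eq:key}, and also shows that $S>0$.

\paragraph{Choice of parameters for part (c).}
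No group is split, so $\kappa=1$. By \eqref{eq:key}, (B1) holds provided that $|\ell(x_\sigma)|>C_1\eta S$ for every $\ell$ and $\sigma$. Take $w_u=\frac12\eta^{\operatorname{rank}(u)}$, and draw the $h_u$ independently and uniformly from $[w_u/2,w_u]$. Condition on all of them except one for which $|a_u|w_u=S$. Then $\ell(x_\sigma)$ is uniform on an interval of length $S/2$, so the requirement fails with probability at most $4C_1\eta$. There are at most $H|\Omega|^k$ pairs $(\ell,\sigma)$. For $\eta=c/H$ with small $c$, some choice works for all of them. Finally, $\tau=\frac12\eta^{2^k-1}$.

\paragraph{Choice of parameters for part (b).}
Let $\eta<1/(8C_1)$ be a small constant, put $\Gamma=32|\Omega|$, and take $w_u=h_u$. We choose the $h_u$ in order of rank so that, for every $\ell$ and $\sigma$, any two nonzero terms of $\alpha_0+\sum_ua_uh_u$ differ in absolute value by a factor of at least $\Gamma$. The $a_u$ do not depend on these choices. At each step, the earlier terms exclude $O(H)$ intervals of length $2\log\Gamma$ for $\log h_u$. So $h_u$ can be chosen within a factor $\exp(O(H))$ of its allowed maximum, which is $\frac12$ at the first step and $\eta$ times the preceding scale afterwards. Hence $\tau\ge\exp(-CH)$.

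Fix $\ell$ and $\sigma$, and let $V\ge S$ be the absolute value of the largest term. In \eqref{eq:key} each term is multiplied by a factor in $[\frac14,4]$. The largest then contributes at least $V/4$ in absolute value. The others contribute at most $4|\Omega|V/\Gamma=V/8$ in total, and the error is less than $V/8$. So all $\ell(x_{\sigma'})$ and $\ell(y_{\sigma'})$ have the sign of the largest term, which proves (B1). \qed

\subsection{Proof of Proposition \ref{prop:rigid}}\label{app:rigid}
We use induction on $n$. For $n=1$, take $P=1$ and $e=1$ in \eqref{eq:moments}. Let $n\ge2$. It suffices to treat the least $k$ with $n<2^k$, and this $k$ is at least $2$.

If no $\eta_n$ works, there are $A_l\ne B_l$ and $(1/l)$-dense sets $T_l$ with $A_l\equiv_{k,T_l}B_l$, for $l=1,2,\dots$. These properties survive a common translation of the multisets, and a common positive scaling of the multisets and thresholds. So we may assume that $A_l\cup B_l$ has minimum $0$ and maximum $1$. Along a subsequence, $A_l\to A_\infty$ and $B_l\to B_\infty$.

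\paragraph{The limits agree.}
Let $t\ne0$ be different from all differences within $A_\infty$ and within $B_\infty$. Choose $t_l\in T_l$ with $t_l\to t$. Taking $P$ to be the coordinate $t_l$ in \eqref{eq:moments} and passing to the limit, we get
\[
\sum_{a,a'\in A_\infty:\ a'-a>t}a^e=\sum_{b,b'\in B_\infty:\ b'-b>t}b^e,\qquad e\in\{0,1\}.
\]
Comparing the jumps of these step functions gives the hypothesis of Lemma \ref{lem:pairs}, so $A_\infty=B_\infty$. Let $z_1<\dots<z_r$ be the distinct elements of this multiset, with multiplicities $m_1,\dots,m_r$. It contains $0$ and $1$, so $r\ge2$.

Choose $\gamma>0$ such that distinct numbers of the form $z_i-z_j$ are at least $5\gamma$ apart. Fix a large $l$ and drop it from the notation. Then $A$ and $B$ split into parts $A^i$ and $B^i$ of size $m_i$, lying within $\gamma/2$ of $z_i$. Also, $T$ is $\eta_{n'}$-dense for all $n'<n$, and it contains points
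\[
t_+\in[2\gamma,3\gamma],\qquad t_i\in[z_r-z_i-3\gamma,\ z_r-z_i-2\gamma]\quad(1\le i\le r).
\]

\paragraph{Membership in a part is linear in the profile.}
Every $t_i$ is at least $2\gamma$ away from all the numbers $z_p-z_j$. Therefore, for $a\in A^j$,
\[
N_A(a,t_i)=M_{ij}:=\sum_{p:\ z_p-z_j\ge z_r-z_i}m_p ,
\]
and the same holds for $B$. We have $M_{ij}=0$ for $j>i$ and $M_{ii}=m_r$, so the matrix $(M_{ij})$ is invertible. Hence there are linear forms $E_1,\dots,E_r$ such that $E_i(N_A(a))$ is the indicator of $a\in A^i$, and $E_i(N_B(b))$ is the indicator of $b\in B^i$.

\paragraph{The profile within a part is linear in the profile.}
Note that $t_r\in[-3\gamma,-2\gamma]$. For $t\in T$, let $\bar t\in T$ be the point of $[t_r,t_+]$ nearest to $t$. Distances within a part are at most $\gamma$, and distances between parts are at least $4\gamma$. So for $a\in A^i$,
\[
N_{A^i}(a,t)=N_A(a,\bar t)-N_A(a,t_+).
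\]
Write this as $N_{A^i}(a)=U(N_A(a))$. The linear map $U$ does not depend on $i$, and the same map serves for $B$.

\paragraph{Halving.}
If $\deg P<k-1$, we may apply \eqref{eq:moments} to $E_i\cdot(P\circ U)$. This shows that $A^i\equiv_{k-1,T}B^i$ for every $i$. Let $i_0$ index a largest part. For $i\ne i_0$ we have $m_i\le n/2<2^{k-1}$, so $A^i=B^i$ by induction.

If $\deg P<k$, applying \eqref{eq:moments} to $P\circ U$ gives
\[
\sum_{i=1}^r\sum_{a\in A^i}a^eP(N_{A^i}(a))=\sum_{i=1}^r\sum_{b\in B^i}b^eP(N_{B^i}(b)).
\]
The terms with $i\ne i_0$ cancel, which leaves $A^{i_0}\equiv_{k,T}B^{i_0}$. Since $m_{i_0}<n<2^k$, induction gives $A^{i_0}=B^{i_0}$ as well. Thus $A=B$, a contradiction. \qed

\end{document}
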